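# COVERING THE EXTREME BASES OF A MATROID WITH MULTIPLICATIVE PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a matroid of rank $m$ whose $n$ elements each carry $k\ge2$ rational parameters. Some parameters are added over a base, and the others, which are positive, are multiplied. The sums and the logarithms of the products map the bases into $\mathbb R^k$. With two or more products, no algorithm is known to decide whether a base maps to a vertex of the convex hull of the image. We show that, for fixed $k$, a list of bases attaining every vertex can nevertheless be computed in polynomial time from an independence oracle. No unproved number theoretic hypothesis is used. Hence any convex function of the image can be maximized in polynomial time, given an oracle that compares two bases. The method replaces the $k$ parameters by at most $k^3$ rational additive ones, which serve all set systems at once. For two products and no sums, two roundings of the logarithms suffice, and the list has $O(nm^{1/3})$ members. In the arithmetic model without rounding, we prove that no deterministic strongly polynomial algorithm computes such a list.

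## 1. Introduction

Let $\beta$ be the set of bases of a matroid of rank $m$ on $N=\{1,\dots,n\}$, given by an independence oracle. Element $i$ carries rationals $a_i^1,\dots,a_i^p$ and positive rationals $b_i^1,\dots,b_i^q$. The number $k=p+q\ge2$ is fixed. Let $L$ be the $k\times n$ matrix whose $i$th column is
$$(a_i^1,\dots,a_i^p,\log b_i^1,\dots,\log b_i^q).$$
For any matrix $W$ with $n$ columns and any $S\subseteq N$, write $W(S)$ for the sum of the columns indexed by $S$. We study the problem
$$\max_{S\in\beta} g(L(S)),\tag{1.1}$$
where $g$ is convex on $\mathbb R^k$.

Call a list of members of $\beta$ a *cover for $W$* if every vertex of $\operatorname{conv}\{W(S):S\in\beta\}$ equals $W(S)$ for some $S$ in the list. A cover for $L$ contains a solution of (1.1) for every convex $g$.

Suppose first that $q=0$, so that $L$ is rational. For $k=2$ the hull has $O(nm^{1/3})$ vertices [DE], and this order is attained in the worst case [E]. A cover is found with a proportional number of calls to the greedy algorithm [G]. For any fixed $k$, Onn [O] computes a cover of size $O(n^{2k-2})$ in polynomial time. Extensions to other feasible sets appear in [OR] and, recently, in [HLL]. These methods apply to real data if exact real arithmetic is granted. On a Turing machine one must be able to carry out their sign tests.

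Next let $p=q=1$, as in the cost/reliability ratio problem. The tests are now linear in two logarithms. Chandrasekaran and Tamir [CT] showed that they take polynomial time.

Finally let $p=0$ and $q=2$. The tests then concern the sign of
$$(\log x_1)(\log y_2)-(\log x_2)(\log y_1)\tag{1.2}$$
for positive rationals $x_1,x_2,y_1,y_2$. Hassin and Tamir [HT] met this expression when maximizing a sum of two products, and noted that they had no polynomial test for it. The difficulty remains. The assertion that (1.2) vanishes only for trivial reasons is a case of the four exponentials conjecture, which is open [W3]. We know of no test that has been proved to terminate on all inputs. Hassin and Tamir avoided the hull by building tournaments from the objective. Their method is strongly polynomial in several cases, but it needs an algebraic description of the effect of a swap on the particular function $g$.

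This suggests a question that appears not to have been raised. *Can a cover be computed in polynomial time without deciding* (1.2)? We prove that it can, for every fixed $p$ and $q$. To our knowledge this was not known for any $q\ge2$. The results are as follows.

(i) One can compute in polynomial time a rational matrix $W$ with at most $k^3$ rows such that every cover for $W$ is a cover for $L$. The matrix does not depend on $\beta$, which may be any nonempty family of subsets of $N$.

(ii) For $p=0$, $q=2$, one can compute in polynomial time two rational $2\times n$ matrices $L^+$ and $L^-$ such that a cover for $L^+$ together with a cover for $L^-$ is a cover for $L$. Thus the logarithms cost only a factor of two over the worst additive case.

(iii) For $k=2$ and $q\ge1$, consider a deterministic algorithm that computes covers with a number of arithmetic operations and comparisons bounded in terms of $n$ alone. On some input it lists every base of the uniform matroid.

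Statement (i) is in the spirit of Frank and Tardos [FT], who replace one weight vector by a short integer vector without changing its sign on any small integer vector. Here the signs must be reproduced for all real combinations of the $k$ weight vectors at once.

To see why (1.2) can be avoided, consider the setting of (ii). The hull is determined by the order of the slopes of the differences of columns of $L$. Numerical approximation sorts these slopes, except within clusters of extremely close values. A quantitative form of the *six* exponentials theorem shows that such a cluster is very special. Either its slopes are all equal, or its vectors are rational combinations of just two of them. In the second case the order within the cluster is determined up to reversal. Of two opposite perturbations of the logarithms, one gives the correct order. For larger $k$ an unresolved cluster has a bounded number of degrees of freedom, and the extra rows of $W$ absorb them.

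In §2 we establish the number theoretic tool. In §3 we give the two constructions and apply them to (1.1). In §4 we prove (iii) and discuss other set systems.

## 2. Matrices of logarithms

DEFINITIONS. Scaling a row changes neither the row space of $L$ nor its covers, so we assume $|a_i^j|\le1$. By factor refinement [BDS] we find in polynomial time pairwise coprime integers $\pi_1,\dots,\pi_r>1$ such that every $b_i^j$ is a product of their integer powers. Each $\pi_s$ divides a numerator or a denominator of some $b_i^j$. We assume $r\ge1$, since otherwise $L$ is rational.

Put $\ell=(\log\pi_1,\dots,\log\pi_r)$. Then
$$L=L[\ell],\qquad\text{where}\quad L[x]=E_0+\sum_{s=1}^r x_sE_s .\tag{2.1}$$
Here $E_0$ agrees with $L$ in the $p$ additive rows and is zero elsewhere. For $s\ge1$, the integer matrix $E_s$ is zero in the additive rows and holds the exponents of $\pi_s$ in the $q$ multiplicative rows.

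Let $h\ge\max(2,n,r)$ be an integer such that the $a_i^j$ have a common denominator at most $2^h$, and all numerators and denominators of the $b_i^j$ are at most $2^h$. We can take $h$ polynomial in the input length, and any larger integer also qualifies. The entries of $L$ and of the $E_s$ are at most $h$ in absolute value. Set
$$B=\{w\in\mathbb Z^n:\ |w|_\infty\le h\}.$$

A quantity is *polynomial* if its absolute value is at most $h^\kappa$, and $u\ll v$ means $u\le2^{h^\kappa}v$. In both cases $\kappa$ is a positive integer depending only on $k$. The Euclidean norm is denoted by $|\cdot|$. If $x\in\mathbb Z^r$ has polynomial entries, then $x\cdot\ell$ is the logarithm of a ratio of two positive integers that are $\ll1$. Consequently
$$x\cdot\ell=0\qquad\text{or}\qquad 1\ll|x\cdot\ell|.\tag{2.2}$$

For a subspace $K\subseteq\mathbb R^n$ define
$$V(K)=E_0K+E_1K+\dots+E_rK\subseteq\mathbb R^k .$$
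Clearly $LK\subseteq V(K)$. We call $K$ *$t$-short* if it is spanned by integer vectors with entries at most $t$ in absolute value. We call it *$t$-regular* if every $v\in V(K)$ equals $Lx$ for some $x\in K$ with $|x|\le2^t|v|$.

Theorem 2.1 below is a quantitative relative of the Waldschmidt–Masser theorem [W1, MA], which generalizes the six exponentials theorem; see [DA] for an exposition. Estimates of this kind are found in [MW, RW, W2], and we claim no novelty for the method, which is Laurent's interpolation determinant [LA]. We include a proof because we need a form that is uniform in $n$ and makes no independence assumption on the data. The one deep ingredient is the following special case of Philippon's theorem ([P]; see also [W2, Chapter 5]).

ZERO ESTIMATE. *There is a positive integer $c_0$, depending only on $k$, with the following property. Let $G$ be a product of $d\le k$ groups, each equal to $(\mathbb C,+)$ or $(\mathbb C^*,\cdot)$. Let $\Sigma\subseteq G$ be finite and contain the identity. Suppose that a nonzero polynomial of degree at most $T$ in each variable, $T\ge1$, vanishes at all products, in $G$, of $d$ elements of $\Sigma$. Then $G$ has a connected algebraic subgroup $G'$ of some codimension $\mu\ge1$ such that $\Sigma$ meets at most $c_0T^\mu$ cosets of $G'$.*

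Recall that such a subgroup is the product of a linear subspace in the additive coordinates and a subtorus in the multiplicative coordinates. The subtorus is defined by equations $y^\chi=1$ with integer exponent vectors $\chi$.

THEOREM 2.1. *There is a constant $\kappa=\kappa(k)$ such that every $h$-short subspace $K$ is either $h^\kappa$-regular, or contains an $h^\kappa$-short subspace $K'$ with $\dim V(K')<\dim V(K)$ and*
$$\dim K-\dim K'\le(k-1)\bigl(\dim V(K)-\dim V(K')\bigr).$$

PROOF. Let $d=\dim V(K)$. If $d=0$ then $K$ is regular, so let $d\ge1$. In a $k\times d$ basis matrix of $V(K)$, select $d$ rows whose minor has the largest absolute value. A bar will denote restriction to these rows. By Cramer's rule, $|v|\le k|\bar v|$ for $v\in V(K)$. In particular the restriction is injective on $V(K)$.

Let $G$ have a factor $\mathbb C$ for each selected additive row and a factor $\mathbb C^*$ for each selected multiplicative row. Let $\operatorname{Exp}:\mathbb C^d\to G$ exponentiate the multiplicative coordinates and preserve the others. Then $\gamma(w)=\operatorname{Exp}(\bar Lw)$ is a homomorphism from $\mathbb Z^n$ to $G$, and its values have rational coordinates.

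Choose a basis $w_1,\dots,w_\nu\in B$ of $K$. Define the polynomial quantities
$$R=\bigl(c_0(24k^2h^4)^{k-1}\bigr)^k,\quad Z=k^2h^4R,\quad U=24Z,\quad T=U^{k-1},\quad J=T^d,$$
and put $\eta=\exp(-5JTZ)$. Note that
$$c_0T=R^{\,k-1+1/k}.\tag{2.3}$$

Suppose that the convex hull of the points $\pm\bar Lw_i$ contains the ball of radius $\eta$ about the origin. Then for each $v\in V(K)$ there is $x\in K$ with $\bar Lx=\bar v$ and $|x|\le h^2|v|/\eta$. Injectivity gives $Lx=v$, and the first alternative holds. We may therefore assume that some unit row vector $c$ satisfies
$$|c\bar Lw_i|\le\eta,\qquad i=1,\dots,\nu.\tag{2.4}$$

Let $Y$ be the set of vectors $\sum t_iw_i$ with integers $0\le t_i\le kR$. For $\alpha\in\{0,\dots,T-1\}^d$ let $f_\alpha(z)=\operatorname{Exp}(z)^\alpha$. These $J$ entire functions satisfy $|f_\alpha(z)|\le\exp(T|z|_1)$. We claim that the matrix
$$\bigl(f_\alpha(\bar Lw)\bigr)_{\alpha,\ w\in Y}\tag{2.5}$$
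has rank less than $J$.

Suppose instead that $\Delta=\det(f_\alpha(z_j))\ne0$ for some $z_1,\dots,z_J\in\bar LY$. For $w\in Y$ we have $|w|_1\le kRh^3$. Hence each coordinate of $\bar Lw$ is at most $Z/k$ in absolute value, and the denominators of the coordinates of $\gamma(w)$ have product at most $2^Z$. Clearing denominators column by column gives
$$|\Delta|\ge\exp(-JTZ).\tag{2.6}$$

Let $z_j^\circ$ be the orthogonal projection of $z_j$ on the hyperplane $cz=0$. Both $|z_j|_1$ and $|z_j^\circ|_1$ are at most $Z$, and (2.4) gives $|z_j-z_j^\circ|_1\le Z\eta$. Put
$$\Psi(\tau)=\det\bigl(f_\alpha(\tau z_j^\circ)\bigr),\qquad\tau\in\mathbb C.$$
On the segment from $z_j$ to $z_j^\circ$, the first partial derivatives of $f_\alpha$ are bounded by $T\exp(TZ)$. Since $J!\le\exp(JTZ)$, we obtain
$$|\Delta-\Psi(1)|\le J!\,JTZ\exp(JTZ)\,\eta\le\exp(-2JTZ).\tag{2.7}$$

If $d=1$, all the $z_j^\circ$ are zero, so $\Psi(1)=0$. Let $d\ge2$. Expand each $f_\alpha$ on the hyperplane as a power series in $d-1$ linear coordinates, and expand $\Psi$ by multilinearity in the rows. A term vanishes unless its $J$ monomials are distinct. The number of monomials of degree less than $TU/2$ is at most $(TU/2)^{d-1}\le J/2$. Thus $\Psi$ vanishes at $0$ to order at least $JTU/4=6JTZ$. On the circle $|\tau|=3$ we have $|\Psi(\tau)|\le\exp(4JTZ)$. Schwarz's lemma gives $|\Psi(1)|\le\exp(-2JTZ)$.

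In both cases (2.7) yields $|\Delta|\le2\exp(-2JTZ)$, contrary to (2.6). This proves the claim.

A linear dependence among the rows of (2.5) is a nonzero polynomial, of degree less than $T$ in each variable, that vanishes on $\gamma(Y)$. Apply the Zero Estimate to
$$\Sigma=\Bigl\{\gamma\Bigl(\sum t_iw_i\Bigr):\ t_i\in\{0,\dots,R\}\Bigr\}.$$
By (2.3), $\Sigma$ meets at most $R^{(k-1)\mu+1}$ cosets of a connected algebraic subgroup $G'$ of codimension $\mu\ge1$.

Choose a maximal set $I\subseteq\{1,\dots,\nu\}$ for which the $(R+1)^{|I|}$ elements $\gamma(\sum_{i\in I}t_iw_i)$, $0\le t_i\le R$, lie in distinct cosets. Then $|I|\le(k-1)\mu$. For each $j\notin I$, two such sums over $I\cup\{j\}$ give the same coset. Their difference $w_j'$ has a nonzero coefficient on $w_j$, has entries at most $Rh^2$ in absolute value, and satisfies $\gamma(w'_j)\in G'$. The vectors $w_j'$ span an $Rh^2$-short subspace $K'$ of codimension $|I|$ in $K$.

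It remains to show that $\dim V(K')\le d-\mu$. The vector $\bar E_0w_j'$ lies in the additive factor of $G'$. If $y^\chi=1$ is one of the equations of the multiplicative factor, then
$$\prod_{s=1}^r\pi_s^{\chi\bar E_sw'_j}=1 .$$
The $\pi_s$ are pairwise coprime, so all these exponents vanish. Hence every $\bar E_sw_j'$, $0\le s\le r$, lies in the tangent space of $G'$ at the identity, which has dimension $d-\mu$. Since restriction to the selected rows is injective on $V(K')$, the proof is complete. ∎

We shall use Theorem 2.1 only through the following consequence.

THEOREM 2.2. *Let $K$ be the span of a nonempty set $B_0\subseteq B$. Then $K$ has a subspace $K'$, spanned by integer vectors with polynomial entries, such that*

(1) $\dim K-\dim K'\le k(k-1)$;

(2) $|cv|\ll|v|\max_{w\in B_0}|cLw|$ *for every $v\in V(K')$ and every row vector $c\in\mathbb R^k$.*

PROOF. Apply Theorem 2.1 to $K$. If the second alternative holds, apply it to the new subspace with $h^\kappa$ in place of $h$, and continue. The dimension of $V$ drops each time, so there are at most $k$ descents, and their codimensions add up to at most $k(k-1)$. The final subspace $K'$ is $t$-short and $t$-regular for a polynomial $t$.

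For $v\in V(K')$, write $v=Lx$ with $x\in K$ and $|x|\ll|v|$. Expand $x$ in a basis of $K$ chosen from $B_0$. By Cramer's rule the coefficients are $\ll|x|$ in absolute value, which gives (2). ∎

## 3. The optimization model

We now replace $L$ by rational data. The algorithms never construct the subspaces of §2, which occur only in the analysis. The integers $\kappa_1,\kappa_2,\kappa_3$ below depend only on $k$ and are fixed in the proofs. Put $\lambda=k(k-1)$.

**Algorithm 1. Reduction to additive parameters**

*Step 1.* Compute $\pi_1,\dots,\pi_r$ and $E_0,\dots,E_r$.

*Step 2.* Set $\xi=h^{\kappa_1}$. For $u=1,\dots,\lambda$, take the $q$ multiplicative rows of $\sum_{s=1}^r\xi^{us}E_s$. Let $C$ be the integer matrix formed by these $q\lambda$ rows.

*Step 3.* Set $\delta=2^{-h^{\kappa_2}}$. Compute a rational vector $\tilde\ell$ with $|\tilde\ell-\ell|_\infty\le\delta$.

*Step 4.* Output the matrix $W$ consisting of the rows of $L[\tilde\ell]$ followed by those of $C$.

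The running time is polynomial in $h$, and $W$ has $D=k+qk(k-1)\le k^3$ rows. The powers in Step 2 are those of the rank preserving maps of Gabizon and Raz [GR], whose argument we use in the next proof.

THEOREM 3.1. *If $\kappa_1$ is large enough, the following holds for all $B_0,K,K'$ as in Theorem 2.2. Whenever $x\in K$ and $Cx=0$, we have $E_sx\in V(K')$ for $s=1,\dots,r$.*

PROOF. The space $V'=E_1K'+\dots+E_rK'$ is spanned by integer vectors with polynomial entries. As $k$ is fixed, so is its orthogonal complement in $\mathbb R^k$. Let $\chi$ be one of the latter spanning vectors. It suffices to prove that $\chi E_sx=0$ for all $s\ge1$.

Associate with each $w\in K$ the polynomial
$$F_w(z)=\sum_{s=1}^r(\chi E_sw)z^s .$$
The map $w\mapsto F_w$ is linear and vanishes on $K'$, so its image has dimension $\rho\le\lambda$. If $\rho=0$ we are done. Otherwise choose a basis $F_1,\dots,F_\rho$ of the image among the $F_w$ with $w\in B_0$, and put
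$$\Phi(z)=\det\bigl(F_j(z^u)\bigr)_{u,j=1,\dots,\rho}.$$

A change of basis multiplies $\Phi$ by a nonzero constant. In a basis with strictly increasing degrees, the diagonal term of the determinant has higher degree than every other term. Hence $\Phi\ne0$.

The coefficients of $\Phi$ are integers, and they are polynomial because $\rho\le\lambda$. Choose $\kappa_1$ so that $\xi$ exceeds this polynomial bound. A positive integer root of $\Phi$ divides its lowest nonzero coefficient, so $\Phi(\xi)\ne0$. Now $Cx=0$ gives $F_x(\xi^u)=0$ for $u=1,\dots,\rho$. Therefore $F_x=0$. ∎

THEOREM 3.2. *If $\kappa_2$ is large enough, then for every row vector $c\in\mathbb R^k$ there is a row vector $c'\in\mathbb R^D$ such that*
$$|c'Ww-cLw|\le2^{-h}|cLw|\qquad\text{for all }w\in B.\tag{3.1}$$
*In particular, $c'Ww$ and $cLw$ have the same sign for all $w\in B$.*

PROOF. Write the rounding error as
$$f=c(L[\tilde\ell]-L)=\sum_{s=1}^r(\tilde\ell_s-\ell_s)\,cE_s .$$
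We look for $c'$ of the form $(c,y)$. Since $B=-B$, condition (3.1) is the following finite linear system in $y$:
$$yCw\le2^{-h}|cLw|-fw,\qquad w\in B.$$
Suppose it has no solution. By Farkas' lemma there are numbers $\alpha_w\ge0$ such that $x=\sum\alpha_ww$ satisfies
$$Cx=0,\qquad fx>2^{-h}\sum_{w}\alpha_w|cLw|.\tag{3.2}$$

We may take $\alpha$ on an extreme ray of the cone $\{\alpha\ge0:\sum\alpha_wCw=0\}$. Its support $B_0$ then indexes a minimal dependent family of the integer vectors $Cw$, so $|B_0|\le q\lambda+1$. By Cramer's rule we can scale $\alpha$ so that its nonzero entries are integers with $1\le\alpha_w\ll1$. Thus $|E_sx|\ll1$ for every $s$.

Apply Theorem 2.2 to $B_0$. By Theorem 3.1, $E_sx\in V(K')$ for $s\ge1$. Therefore
$$|fx|\le\delta\sum_{s=1}^r|cE_sx|\ll\delta\max_{w\in B_0}|cLw|\le\delta\sum_w\alpha_w|cLw| .$$
The implied factor depends neither on $c$ nor on $\delta$. For $\kappa_2$ large enough this contradicts (3.2). ∎

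We turn to the case that gave rise to (1.2). Here the extra rows can be dispensed with.

**Algorithm 2. Two products ($p=0$, $q=2$)**

*Step 1.* Compute $\pi_1,\dots,\pi_r$ and $E_1,\dots,E_r$.

*Step 2.* Set $H=2^{h^{\kappa_3}}$, $\delta=H^{-2r-10}$ and $t=(H^{-2},H^{-4},\dots,H^{-2r})$.

*Step 3.* Compute a rational vector $\tilde\ell$ with $|\tilde\ell-\ell|_\infty\le\delta^2$, and set $\ell^\pm=\tilde\ell\pm\delta t$.

*Step 4.* Output $L^+=L[\ell^+]$ and $L^-=L[\ell^-]$.

The running time is again polynomial in $h$.

THEOREM 3.3. *Let $p=0$ and $q=2$, and let $\kappa_3$ be large enough. For every row vector $c\in\mathbb R^2$ there are a sign $\sigma\in\{+,-\}$ and a row vector $c'\in\mathbb R^2$ such that $c'L^\sigma w>0$ for all $w\in B$ with $cLw>0$.*

PROOF. We may assume $|c|=1$. Choose the unit row vector $d$ orthogonal to $c$ for which
$$\det(y,y')=(dy)(cy')-(cy)(dy'),\qquad y,y'\in\mathbb R^2.\tag{3.3}$$
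Let $B_0=\{w\in B:|cLw|\le1/H\}$, and let $K$ be its span. For $\kappa_3$ large enough, independently of $c$, we have $H\ge10$ and the following three facts.

(a) If $w\in B$, then $|Lw|\le H$, and either $Lw=0$ or $|Lw|\ge4/H$. Also $|L[x]w-Lw|\le H|x-\ell|_\infty$ for all $x$.

(b) If $u,v\in B$, the quadratic form $Q(x)=\det(L[x]u,L[x]v)$ satisfies $|Q(x)|\le H|x|_\infty^2$. Its gradient $\nabla$ at $\ell$ satisfies $|\nabla|_1\le H$, and each nonzero entry of $\nabla$ is at least $4/H$ in absolute value.

(c) Either the vectors $Lw$, $w\in B_0$, lie on one line through the origin, or all the $E_s$ vanish on a subspace $K'$ of codimension at most $2$ in $K$.

The upper bounds in (a) and (b) are immediate. The lower bounds follow from (2.2), since the entries of $Lw$ and of $\nabla$ are linear forms in $\ell$ with polynomial integer coefficients.

To prove (c), take $K'$ from Theorem 2.2. If $V(K')=0$, the second alternative holds. Otherwise $V(K')$ contains a nonzero integer vector $y$ with polynomial entries, and $|cy|\ll1/H$. By (3.3), $|\det(y,Lw)|\ll1/H$ for all $w\in B_0$, with an implied factor independent of $H$. For $\kappa_3$ large enough, (2.2) forces these determinants to vanish. This is the first alternative.

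Since $|\ell^\pm-\ell|_\infty\le\delta$, fact (a) gives
$$|L^\pm w-Lw|\le H^{-11},\qquad w\in B.\tag{3.4}$$
We next show that, for $u,v\in B$,
$$\det(Lu,Lv)>0\quad\Longrightarrow\quad\det(L^\sigma u,L^\sigma v)>0\ \text{ for some }\sigma.\tag{3.5}$$
Indeed, $\nabla\cdot\ell=2Q(\ell)>0$, so $\nabla\neq0$. If its first nonzero entry has index $s$, then (b) gives
$$|\nabla\cdot t|\ge4H^{-2s-1}-H\cdot H^{-2s-2}\ge3H^{-2r-1}.$$
Moreover,
$$Q(\ell^\pm)=Q(\ell)\pm\delta\,\nabla\cdot t+\nabla\cdot(\tilde\ell-\ell)+Q(\ell^\pm-\ell).$$
The last two terms total at most $2H\delta^2<\delta|\nabla\cdot t|$ in absolute value. This proves (3.5).

Now put $B^+=\{w\in B:cLw>0\}$ and $B_1=\{w\in B^+:cLw\le H^{-4}\}$. By (a), $|dLw|\ge3/H$ for $w\in B_1$. There are two cases.

Suppose first that the numbers $dLw$, $w\in B_1$, all have the same sign $\epsilon\in\{1,-1\}$. This includes the case $B_1=\emptyset$. Take $c'=c+\epsilon H^{-6}d$. Then $c'Lw\ge3H^{-7}$ on $B_1$, and $c'Lw\ge H^{-4}-H^{-5}$ on $B^+\setminus B_1$. By (3.4), either sign $\sigma$ will do.

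Otherwise there are $u,v\in B_1$ with $dLu>0>dLv$. By (3.3), $\det(Lu,Lv)>0$. Choose $\sigma$ by (3.5), and define $c'$ by
$$c'L^\sigma u=cLu,\qquad c'L^\sigma v=cLv .$$
Since $u,v\in B_0$ and $Lu,Lv$ are independent, the second alternative of (c) holds, and $K$ is spanned by $u$, $v$ and $K'$. Both $L$ and $L^\sigma$ vanish on $K'$. Thus $c'L^\sigma=cL$ on $K$, which settles all $w\in B^+\cap B_0$.

For $w\in B^+\setminus B_0$, formula (3.3) shows that $\det(Lu,Lw)$ and $\det(Lw,Lv)$ are both at least $3H^{-2}-H^{-3}$. By (a) and (3.4), they stay positive when $L$ is replaced by $L^\sigma$. By Cramer's rule, $L^\sigma w$ is then a positive combination of $L^\sigma u$ and $L^\sigma v$. Hence $c'L^\sigma w>0$. ∎

We can now answer the question of §1.

THEOREM 3.4. *Fix $k\ge2$, and let $\beta$ be any nonempty family of subsets of $N$.*

(1) *Every cover for the matrix $W$ of Algorithm 1 is a cover for $L$. If $p=0$ and $q=2$, the union of a cover for $L^+$ and a cover for $L^-$ is a cover for $L$.*

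(2) *If $\beta$ is the set of bases of a matroid of rank $m\ge1$ given by an independence oracle, then a cover for $L$ can be computed in deterministic polynomial time on a Turing machine. If $p=0$ and $q=2$, it has $O(nm^{1/3})$ members and requires $O(nm^{1/3})$ calls to the greedy algorithm.*

(3) *For such a matroid and any convex $g$, problem* (1.1) *can be solved in polynomial time with an oracle that compares $g(L(S))$ and $g(L(S'))$ for given bases $S,S'$.*

PROOF. Let $L(S)$ be a vertex of the hull, and let $c$ be maximized over the hull only at that vertex. Differences of incidence vectors belong to $B$. By Theorem 3.2 there is $c'$ such that
$$c'W(S)>c'W(S')\qquad\text{whenever }S'\in\beta\text{ and }L(S')\ne L(S).$$
A cover for $W$ contains a maximizer $S^*$ of $c'W(\cdot)$ over $\beta$, and necessarily $L(S^*)=L(S)$. The same argument with Theorem 3.3 completes (1).

For (2), apply Onn's algorithm [O] to the rational matrix $W$, whose number of rows is fixed. For two products, apply the planar procedure of [G] to $L^+$ and to $L^-$, and use the bound of [DE]. For (3), compare the members of the cover. ∎

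The degree of the polynomial time bound grows rapidly with $k$, because Theorem 2.1 is iterated. We make no claim of practical efficiency.

## 4. Extensions and concluding remarks

**4.1. *Strong polynomiality is impossible.*** For $q=0$ a cover can be computed in strongly polynomial time [O]. For certain objectives with $q\ge1$, the method of [HT] solves (1.1) in strongly polynomial time. We show that its dependence on the objective cannot be removed.

An *arithmetic algorithm* receives the numerators and denominators of the data. It is deterministic, and it applies $+,-,\times,/$ and sign tests to these numbers, to rational constants and to earlier results. There is no rounding operation. The bases that it outputs or submits to an oracle are determined by the outcomes of the preceding tests and queries.

THEOREM 4.1. *Let $k=2$, $q\ge1$ and $0<m<n$. Consider an arithmetic algorithm whose number of steps on the uniform matroid of rank $m$ is bounded by a function of $n$ alone.*

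(1) *If it always outputs a cover for $L$, then on some input it outputs all $\binom nm$ bases.*

(2) *If it solves* (1.1) *for every convex $g$, using the oracle of Theorem* 3.4(3)*, then on some input it makes at least $\frac12\left(\binom nm-1\right)$ queries.*

PROOF. If $p=1$, let $\psi(x)=\exp(x)$ and $c=(-1,1)$. If $p=0$, let $\psi(x)=x^{\sqrt2}$ and $c=(-\sqrt2,1)$. In either case the real data $(x_i,\psi(x_i))$, $i\in N$, give $cL=0$.

The functions $x^i\psi(x)^j$, with integers $i,j\ge0$, are linearly independent on $(1,2)$. Thus a nonzero polynomial in $x_1,\psi(x_1),\dots,x_n,\psi(x_n)$ is a nonzero analytic function on $(1,2)^n$, and its zero set has measure zero. There are countably many polynomials with rational coefficients. We can therefore choose the $x_i$ so that these $2n$ numbers are algebraically independent over $\mathbb Q$. Call the resulting point $y^0\in\mathbb R^{2n}$.

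Consider rational inputs $y$ whose entries, in lowest terms, all have the same prime denominator $P$. Answer every comparison query by a tie, as is correct for $g=0$. Along a given run, each computed number is a rational function of $(y,P)$ over $\mathbb Q$. If this function is not identically zero, regard its numerator and denominator as polynomials in $P$. Their leading coefficients do not vanish at $y^0$. Hence the function has a constant sign for $y$ near $y^0$ and $P$ large.

By induction over the bounded number of steps, there are an open neighborhood $O$ of $y^0$ and a number $P_0$ such that all these inputs with $y\in O$ and $P\ge P_0$ produce the same run. Such inputs are dense in $O$.

Let $S$ be any base. Starting from $y^0$, slightly raise the second parameter of the elements of $S$, and lower that of the other elements. By density, there is an input with the common run for which the entries of $cL$ are positive on $S$ and negative elsewhere. Then $S$ is the unique maximizer of $cL(\cdot)$, so it belongs to every cover. Since $S$ was arbitrary, (1) follows.

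For (2), suppose that $S$ is neither queried nor output in the common run. On the input just constructed, let $\tau$ be the largest value of $cL(S')$ over the bases $S'\ne S$, and take $g(z)=\max(0,cz-\tau)$. All the ties are then correct answers, but $S$ is the only optimal base. Hence every base is queried or output, which gives the bound. ∎

**4.2. *Other set systems.*** Matroids enter only in parts (2) and (3) of Theorem 3.4. By part (1), any algorithm that computes covers for every fixed number of rational additive parameters extends to multiplicative ones. An example is the algorithm of [OR], for families given with a linear optimization oracle and a polynomial list containing all edge directions of their polytope.

For two products, a planar algorithm is enough. Consider the $s$–$t$ paths of an acyclic network with $n$ arcs, each carrying two positive rationals. The bound of Gusfield [G] applies to both $L^+$ and $L^-$. A cover is therefore found in time $n^{O(\log n)}$ times a polynomial in the input length.

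**4.3. *Minimal covers.*** Our lists may contain bases that do not map to vertices. Removing them would require the test that we have avoided. Let $x_1,x_2,y_1,y_2>1$, and take the uniform matroid of rank one on four elements, with multiplicative data
$$(1,1),\qquad(x_1,y_1),\qquad(x_1x_2,\,y_1y_2),\qquad(1,\,y_1y_2).$$
After taking logarithms, the second point lies in the interior of a rectangle, and the other three span its upper left half. The second point is thus a vertex of the hull if and only if (1.2) is positive. The question of Hassin and Tamir about testing (1.2) remains open. Theorem 3.4 shows that solving (1.1) by comparisons of bases does not depend on its answer.
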